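# Proportional Robustness Is Highly Undecidable for Perfect-Recall Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust temporal logics such as rATL\* are motivated by the requirement that a guarantee should fail only in proportion to the failures of an assumption. Their five truth values, however, cannot tell one failure from a million. We study the requirement itself. Given a finite concurrent game structure and two LTL formulas, is there a constant $K$ and a perfect-recall strategy under which the guarantee fails at no more than $Kn$ positions whenever the assumption fails at $n$ positions?

We show that this problem is many-one equivalent to solving parity games on counter machines, and hence both $\Sigma^1_1$-hard and $\Pi^1_1$-hard. For every integer $d\ge1$, no algorithm separates the instances that admit the bound $n$ from those that admit no bound in $O(n^d)$. This holds with two agents, perfect information, and a specification that is fully true in rATL\*. We also determine which growth rates occur: the finite optimal exponents are exactly the nonnegative reals definable by parity games on counter machines, which include all computable ones. In contrast, the problem is 2ExpTime-complete if strategies are finite-state or the assumption is propositional.

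## 1 Introduction

Alternating-time temporal logic [2] describes what a coalition of agents can enforce. A typical goal has the form $\Box\alpha\to\Box\gamma$, with an assumption $\alpha$ and a guarantee $\gamma$. Such a goal is fragile, because a single failure of $\alpha$ releases the coalition from every obligation.

Murano, Neider, and Zimmermann [17] address this with the logics rATL and rATL\*, building on robust LTL [20]. Their stated aim is that a small violation of the assumption should cause only a proportional violation of the guarantee. Their semantics records whether a formula holds always, almost always, infinitely often, at least once, or never. They show that model-checking and satisfiability are then no harder than in the Boolean case.

This semantics gives the same value to all finite, nonzero numbers of violations. Consider the smart grid of [17], where consumers should respect their limits and utility companies should keep the grid stable. The companies want to know that $n$ breaches by the consumers cause at most $Kn$ breaches of their own. Moreover, whether a step is a breach may depend on the future, as in "the limit is respected, or the excess is eventually repaid". Such formulas may appear under the robust always operator of rATL\*. Can proportionality be decided for them? When it fails, how fast can the damage grow?

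**Our Contribution.** A strategy has *gain* $h$ if $n$ violations of $\alpha$ lead to at most $h(n)$ violations of $\gamma$, for all $n$. We prove the following for perfect-recall strategies.

1. The existence of a strategy with gain $Kn$, for some $K$, is many-one equivalent to solving parity games on counter machines (Theorem 1).
2. For every integer $d\geq1$, it is undecidable to separate "gain $n$" from "no gain in $O(n^d)$". The formulas $\alpha$ and $\gamma$ depend only on $d$ and contain no nested temporal operators (Theorem 2).
3. A nondecreasing function between $n$ and $O(n^d)$ is the least gain within $O(n^d)$ of some instance if and only if such a parity game defines it (Theorem 3). The finite optimal exponents are exactly the nonnegative reals definable in this way (Theorem 4).

We complement these results with two 2ExpTime-complete cases: finite-state strategies, and arbitrary strategies under a propositional assumption (Theorem 5).

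The main obstacle is that a gain in $O(n^d)$ compares numbers only up to a polynomial distortion, with a constant that is unknown when the game is built. Lemma 3 overcomes this. It shows that such comparisons can simulate exact ones throughout an infinite play.

**Related work.** The closest positive result is due to Bloem, Greimel, Henzinger, and Jobstmann [4]. They measure errors with deterministic automata, so every error is known when it occurs. In that setting, a finite-state system that turns finitely many environment errors into finitely many system errors has linear gain, and optimal systems come from ratio games. The survey [3] notes that this way of counting does not apply to violations that cannot be detected at any point in time. Nayak, Neider, and Zimmermann [18] also pursue proportionality, but within the five-valued semantics.

The closest negative result is due to Filiot, Gentilini, and Raskin [13], who show that realizability is undecidable for functional weighted automata. As they do, we let the opponent end a play to challenge a claim about counters. Their problem has an exact threshold, whereas our lower bound survives polynomial error of any fixed degree.

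Without a strategic player, comparison up to a constant factor is decidable for min-plus automata [8] and max-plus automata [12] with nonnegative weights, though not for automata over $(\mathbb Q_{\ge0},+,\times)$ [7]. Max-plus automata also have computable rational growth exponents [9]. Our use of nested loops to produce polynomial growth is familiar from that literature. Games over regular cost functions are decidable in considerable generality [10], but that theory does not distinguish linear from nonlinear bounds. The proof of Theorem 5 adapts a game of Bojańczyk [5], which builds on work of Colcombet and Löding [11].

## 2 Preliminaries

**Structures and strategies.** A concurrent game structure $\mathcal S=(St,Ag,Ac,\delta,\ell)$ has finite sets of states, agents, and actions. The function $\delta$ maps a state and one action per agent to a state, and $\ell$ labels states with sets of atomic propositions. The structure is *turn-based* if at each state only one agent's action matters.

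A strategy $F$ for a coalition $A\subseteq Ag$ maps each history in $St^+$ to one action per member of $A$. It is *finite-state* if a finite automaton reading the history computes it. Its *outcomes* from $s$ are the infinite paths from $s$ that are consistent with it.

**Formulas.** An LTL formula $\psi$ is *violated* at position $i$ of a path $\pi$ if the suffix starting at $i$ does not satisfy $\psi$. We write $\#(\pi,\psi)\in\mathbb N\cup\{\infty\}$ for the number of such positions.

A *$\Diamond$-formula* is built from atomic propositions with $\neg,\wedge,\vee,\Diamond$. It is *flat* if $\Diamond$ is applied only to atomic propositions. On $\Diamond$-formulas, the robust semantics of [17] is the Boolean one. For such a formula $\psi$, the value $V(\pi,\boxdot\psi)$ is
$$1111\succ0111\succ0011\succ0001\succ0000$$
according to whether the first of $\Box\psi$, $\Diamond\Box\psi$, $\Box\Diamond\psi$, $\Diamond\psi$ to hold on $\pi$ is the first, second, third, fourth, or none. The rATL\* formula $\langle\!\langle A\rangle\!\rangle(\boxdot\alpha\to\boxdot\gamma)$ has value $1111$ if and only if some strategy for $A$ ensures $V(\pi,\boxdot\alpha)\preceq V(\pi,\boxdot\gamma)$ on all outcomes.

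**Standard facts.** Priorities are positive integers. A sequence satisfies the *parity condition* if the largest priority occurring infinitely often is even.

- **(F1)** For LTL formulas $\alpha,\gamma$, the tableau construction [21] gives a nondeterministic Büchi automaton with a state set $Q$ of size $2^{O(|\alpha|+|\gamma|)}$, and sets $Q_\alpha,Q_\gamma\subseteq Q$. Every path has an accepting run. On every accepting run $q_0q_1\cdots$ and for $\psi\in\{\alpha,\gamma\}$, we have $q_i\in Q_\psi$ if and only if $\psi$ is violated at $i$. For propositional $\psi$, this holds on every infinite run.
- **(F2)** A Büchi automaton with $n$ states can be converted into a deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [19]. Parity games with $N$ vertices and $k$ priorities are positionally determined and solvable in time $N^{O(k)}$ [14].
- **(F3)** Sequential two-player games of perfect information with Borel winning conditions are determined [16].

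**Parity machines.** A *parity machine* is a counter machine with four kinds of instructions:

- increment a counter;
- jump if a counter is zero, and otherwise decrement it;
- let Eve choose one of two next instructions;
- let Adam choose one of two next instructions.

Each instruction has a priority, and all runs are infinite. The machine *accepts* a tuple of numbers if Eve can enforce the parity condition when the tuple is placed in the first counters and the others are zero. Let $\mathrm{Acc}$ be the set of machines that accept when all counters start at zero.

A relation is *definable* if a parity machine accepts it. A function is definable if its graph is, and a real $\rho$ is definable if $\{q\in\mathbb Q:\rho<q\}$ is.

Decidable relations are definable with priorities $1$ and $2$. Definable relations are effectively closed under Boolean operations and quantification over $\mathbb N$. For union, Eve chooses a machine. For existential quantification, she counts up in a loop of priority $1$. For complement, swap the players, add one to every priority, and use (F3). In particular, all arithmetical relations are definable. The class is that of arithmetic with least and greatest fixed points (see [6, 15]), although we do not use this fact.

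It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a run that visits its initial instruction infinitely often [1]. Hence $\mathrm{Acc}$ is $\Sigma^1_1$-hard already for two counters and priorities in $\{1,2\}$. By complementation, $\mathrm{Acc}$ is also $\Pi^1_1$-hard.

## 3 Proportional Robustness

An *instance* is a tuple $(\mathcal S,s,A,\alpha,\gamma)$ consisting of a structure, a state, a coalition, and two LTL formulas. A *bound* is a nondecreasing function $h\colon\mathbb N\to\mathbb N$. Bounds are compared pointwise.

**Definition 1.** A strategy for $A$ has *gain* $h$ if every outcome $\pi$ from $s$ with $\#(\pi,\alpha)<\infty$ satisfies
$$\#(\pi,\gamma)\le h(\#(\pi,\alpha)).$$
A bound is *achievable* if it is the gain of some strategy. A strategy is *proportional* if it has gain $n\mapsto Kn$ for some $K\in\mathbb N$. The *exponent* of the instance is
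$$\inf\{r\ge0:\text{some bound in }O(n^r)\text{ is achievable}\}.$$

A proportional strategy enforces both $\Box\alpha\to\Box\gamma$ and $\Diamond\Box\alpha\to\Diamond\Box\gamma$. It therefore refines what robust implication demands at the two highest truth values. Note that one strategy must work for all $n$.

### 3.1 Deciding Proportional Robustness

**Theorem 1.** *The problem of whether an instance has a proportional strategy is many-one equivalent to $\mathrm{Acc}$. In particular, it is $\Sigma^1_1$-hard and $\Pi^1_1$-hard.*

**Theorem 2.** *For every integer $d\ge1$ there are flat formulas $\alpha,\gamma$ with the following property. From a two-counter parity machine $\mathcal M$ with priorities in $\{1,2\}$, one can compute a turn-based two-agent instance $(\mathcal S,s,A,\alpha,\gamma)$ such that:*

1. *if $\mathcal M\in\mathrm{Acc}$, the bound $n$ is achievable;*
2. *if $\mathcal M\notin\mathrm{Acc}$, no bound in $O(n^d)$ is achievable;*
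3. *in both cases, the bound $n^{d+1}$ is achievable, $\langle\!\langle A\rangle\!\rangle(\boxdot\alpha\to\boxdot\gamma)$ has value $1111$ at $s$, and the opponent can enforce $\Box\alpha$.*

Both proofs use an intermediate model. A *comparison game* is a finite directed graph without dead ends, with an initial vertex and finitely many counters, all initially zero. Each vertex has an owner (Eve or Adam), who chooses the successor, and a priority. It also carries one instruction, executed at each visit:
$$\mathsf{skip},\qquad \mathsf{inc}\ x,\qquad \mathsf{reset}\ x,\qquad \mathsf{check}\ x\le y,\qquad \mathsf{check}\ x\lesssim y.$$
The last two are *exact* and *loose* checks. We write $x$ both for a counter and for its current value.

For a bound $h$, Eve *$h$-wins* if she has a strategy under which every play satisfies the parity condition, has $x\le y$ at every exact check, and has $x\le h(y)$ at every loose check. A game is *loose* if it has no exact checks, and *monotone* if it has no resets.

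We first turn loose games into instances.

**Lemma 1.** *From a loose game one can compute a turn-based two-agent instance in which a bound $h$ is achievable if and only if Eve $h$-wins the game. Moreover:*

- *$\alpha$ and $\gamma$ are $\Diamond$-formulas. If all priorities are in $\{1,2\}$, they are flat and depend only on the set of counters.*
- *The opponent can enforce $\Box\alpha$.*
- *If some $h$ with $h(0)=0$ is achievable, then $\langle\!\langle A\rangle\!\rangle(\boxdot\alpha\to\boxdot\gamma)$ has value $1111$.*

*Proof.* We may assume that each check vertex belongs to Adam and has one successor. To arrange this, insert after it a skip vertex of priority $1$ that inherits its owner and outgoing edges.

Now give each vertex $\mathsf{check}\ x\lesssim y$ an additional edge to a sink with a self-loop. The sink has priority $2$ and labels $\mathit{left}_x$ and $\mathit{right}_y$. Label increments of $x$ by $\mathit{inc}_x$, resets of $x$ by $\mathit{reset}_x$, and vertices of priority $j$ by $c_j$. This graph is a turn-based structure with agents Eve and Adam. Let $s$ be the initial vertex, let $A=\{\text{Eve}\}$, and put
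$$L=\bigvee_x(\mathit{inc}_x\wedge\neg\Diamond\mathit{reset}_x\wedge\Diamond\mathit{left}_x),\qquad R=\bigvee_x(\mathit{inc}_x\wedge\neg\Diamond\mathit{reset}_x\wedge\Diamond\mathit{right}_x),$$
$$P=\bigvee_{e\text{ even}}\Big(\Box\Diamond c_e\wedge\bigwedge_{j>e}\neg\Box\Diamond c_j\Big),\qquad \alpha=\neg R,\qquad\gamma=\neg L\wedge P.$$
Here $\Box$ abbreviates $\neg\Diamond\neg$. If all priorities are in $\{1,2\}$, use $\Diamond c_2$ in place of $P$. Either version holds everywhere on a path that satisfies the parity condition, and fails at almost all positions of any other path.

There are two kinds of paths from $s$.

- The path avoids the sinks. Then $\alpha$ is never violated. The formula $\gamma$ is never violated if the parity condition holds, and is violated infinitely often otherwise.
- The path enters a sink from $\mathsf{check}\ x\lesssim y$. Then $L$ holds exactly at those increments of $x$ that are followed by no reset of $x$, and likewise for $R$ and $y$. So $\#(\pi,\gamma)$ and $\#(\pi,\alpha)$ are the values of $x$ and $y$ at that check.

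Adam can enter a sink at any check, and he can avoid the sinks forever. Hence a strategy has gain $h$ exactly when it $h$-wins, and Adam can enforce $\Box\alpha$.

Finally, every path violates $\alpha$ finitely often. Under a strategy with gain $h$ and $h(0)=0$, every outcome therefore gives $\boxdot\gamma$ a value of at least $0111$, and the value $1111$ whenever $\boxdot\alpha$ has it. ∎

With exact checks, counter machines are easy to simulate.

**Lemma 2.**

1. *From a parity machine $\mathcal M$ one can compute a monotone game $\mathcal C_{\mathcal M}$ such that, for every bound $h$, Eve $h$-wins if and only if $\mathcal M\in\mathrm{Acc}$. It has two counters per counter of $\mathcal M$, and its only additional priority is $1$.*
2. *For every definable bound $g$ there is a monotone game $\mathcal C_g$ that Eve $h$-wins if and only if $h\ge g$. If $g$ is computable, priorities $1$ and $2$ suffice.*

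*Proof.* (1) As usual, represent a machine counter $z$ as $z^+-z^-$. An increment becomes $\mathsf{inc}\ z^+$. At a zero test, Eve chooses between the zero branch, $\mathsf{check}\ z^+\le z^-$, and the nonzero branch, $\mathsf{inc}\ z^-;\ \mathsf{check}\ z^-\le z^+$. Only the correct branch passes its check. Choices keep their owners. The first vertex for each instruction carries that instruction's priority, and the other vertices have priority $1$.

(2) Take a machine for the graph of $g$, with input counters $z_1,z_2$. Adam picks $n$ by incrementing $y$ and $z_1^+$ in a loop of priority $2$. Eve picks $m$ by incrementing $x$ and $z_2^+$ in a loop of priority $1$. The game executes $\mathsf{check}\ x\lesssim y$ and then simulates the machine as in (1). Eve must answer each $n$ with $m=g(n)$, so she $h$-wins exactly when $g\le h$. ∎

The next lemma is the core of the paper. It removes exact checks.

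**Lemma 3.** *From an integer $d\ge1$ and a monotone game $\mathcal C$ one can compute a loose game $\mathcal C^d$ such that, for every bound $h$:*

1. *if $h(n)\ge n$ for all $n$ and Eve $h$-wins $\mathcal C$, then she $h$-wins $\mathcal C^d$;*
2. *if $h\in O(n^d)$ and Eve $h$-wins $\mathcal C^d$, then she $h$-wins $\mathcal C$.*

*The counters of $\mathcal C^d$ depend only on $d$ and the counters of $\mathcal C$. Its additional priorities are $1$ and $2$.*

The idea is to represent a counter value by the height of a tower of exponentials. Eve builds the tower, and she may distort every step polynomially. We show that the values she can reach at different heights still stay far apart.

*Proof.* **Construction.** Let $D=d+1$. We describe pieces of the graph as programs. For a counter $z$ and a program $B$, the macro "$\mathsf{repeat}\ z\ \{B\}$" stands for
$$\mathsf{reset}\ i;\quad\mathsf{while}\text{ Eve wishes }\{\mathsf{inc}\ i;\ B\};\quad\mathsf{check}\ i\lesssim z;\quad\mathsf{check}\ z\lesssim i.$$
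Here $i$ is an auxiliary counter reserved for the nesting depth of this loop. In all our uses, $B$ changes neither $i$ nor $z$.

For a constant $m\ge1$ and distinct counters $w,z$, the macro $w\leftarrow z^m$ resets $w$ and then executes $\mathsf{inc}\ w$ inside $m$ nested loops $\mathsf{repeat}\ z$. With two further auxiliary counters $v,w$, define
$$\mathsf{Grow}(X):\qquad v\leftarrow X^1;\quad\mathsf{repeat}\ v\ \{\,w\leftarrow X^{2D^2};\ \ X\leftarrow w^1\,\}.$$
All vertices of this gadget belong to Eve and have priority $1$.

The game $\mathcal C^d$ keeps each counter $x$ of $\mathcal C$ and adds a *shadow* counter $\hat x$. It arises from $\mathcal C$ by three changes.

- The game starts with a loop of priority $2$ that Adam repeats as often as he wishes. Each iteration increments every shadow once.
- A copy of $\mathsf{Grow}(\hat x)$ is inserted before each vertex $\mathsf{inc}\ x$ of $\mathcal C$.
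- Each exact check $x\le y$ becomes the loose check $\hat x\lesssim\hat y$.

A play that stays in the initial loop is won by Eve, and one that stays in a gadget is lost by her. Every other play projects to a play of $\mathcal C$, with the same values of the original counters and the same largest recurring priority.

**Proof of (1).** Eve follows her strategy for $\mathcal C$ and runs each loop $\mathsf{repeat}\ z$ exactly $z$ times. Every check inside a gadget then compares equal numbers and passes. The gadget maps a value $z$ to
$$T(z)=z^{(2D^2)^z}\ge z.$$
If Adam leaves the initial loop after $u$ iterations, then $\hat x=T^x(u)$ at every check inherited from $\mathcal C$, where $T^x$ is the $x$-fold iterate. So $x\le y$ implies $\hat x\le\hat y\le h(\hat y)$. Hence Eve $h$-wins $\mathcal C^d$.

**Proof of (2).** Fix an $h$-winning strategy for $\mathcal C^d$. In its plays, all gadgets terminate and all checks pass. We analyze these plays in four steps.

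*Step 1: one loop.* Choose $n_0\ge2$ such that $h(n)\le n^D$ for all $n\ge n_0$, and let $z_0=\max(n_0,h(n_0))+1$. Suppose that $\mathsf{repeat}\ z$ makes $t$ iterations, where $z\ge z_0$. The first check gives $t\le h(z)\le z^D$. The second gives $z\le h(t)$, which forces $t>n_0$ and hence $z\le t^D$. Thus $z^{1/D}\le t\le z^D$.

Every execution of an inner loop is checked separately. By induction on $m$, the macro $w\leftarrow z^m$ with $z\ge z_0$ therefore yields
$$z^{m/D}\le w\le z^{mD}.\tag{1}$$

*Step 2: one gadget.* Suppose that $\mathsf{Grow}(X)$ starts with $X=z\ge z_0^D$. By (1), $z_0\le z^{1/D}\le v\le z^D$. The number $t$ of iterations of $\mathsf{repeat}\ v$ therefore satisfies
$$z^{1/D^2}\le t\le z^{D^2}.$$
An iteration that starts with $X=a\ge z_0$ produces $w\in[a^{2D},a^{2D^3}]$ and then $X\in[a^2,a^{2D^4}]$. So $X$ stays at least $z_0$, and its final value $z'$ satisfies
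$$z^{2^t}\le z'\le z^{(2D^4)^t}.$$

Put $E(z)=2^{2^z}$ and $k=D^2+1$. Choose an integer $u\ge z_0^D$ so large that all reals $z\ge u$ satisfy
$$\log_2\log_2z+z^{D^2}\log_2(2D^4)\le z^k,\tag{2}$$
$$E(z^{1/k})\ge z^{2k^2},\tag{3}$$
$$E(z^2)\ge E(z)^{2k^2}.\tag{4}$$
For $z\ge u$, we obtain
$$E(z^{1/k})\le z'\le E(z^k).\tag{5}$$
The lower bound follows from $z'\ge2^{2^t}$ and $t\ge z^{1/k}$. The upper bound follows from (2).

*Step 3: the levels are separated.* Let Adam leave the initial loop after exactly $u$ iterations. Define
$$\mathit{lo}_0=\mathit{hi}_0=u,\qquad\mathit{lo}_{c+1}=E(\mathit{lo}_c^{1/k}),\qquad\mathit{hi}_{c+1}=E(\mathit{hi}_c^{\,k}).$$
By (3), the sequence $\mathit{lo}_c$ increases, so $u\le\mathit{lo}_c\le\mathit{hi}_c$. By (5), a shadow lies in $[\mathit{lo}_c,\mathit{hi}_c]$ after $c$ applications of $\mathsf{Grow}$. We claim that
$$\mathit{lo}_{c+1}\ge\mathit{hi}_c^{\,2k^2}\qquad\text{for all }c.\tag{6}$$
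For $c=0$, this is (3). If it holds for $c$, then (4) gives
$$\mathit{lo}_{c+2}=E(\mathit{lo}_{c+1}^{1/k})\ge E(\mathit{hi}_c^{\,2k})\ge E(\mathit{hi}_c^{\,k})^{2k^2}=\mathit{hi}_{c+1}^{\,2k^2}.$$

Now consider a check $\hat x\lesssim\hat y$ that replaces an exact check. If $x>y$ held there, then (6) would give
$$\hat x\ge\mathit{lo}_{y+1}\ge\mathit{hi}_y^{\,2k^2}>\hat y^D\ge h(\hat y),$$
and the check would fail. Hence $x\le y$.

*Step 4: the strategy for $\mathcal C$.* Eve simulates a play of $\mathcal C^d$ in which Adam starts with $u$ iterations. She copies Adam's real moves into the simulation and copies her simulated moves back. She can run the gadgets herself, because she owns all their vertices and they terminate. The real play is the projection of the simulated one, so it satisfies the parity condition and the loose checks. By Step 3, it also satisfies the exact checks. ∎

The number $u$ depends on $h$, but the game does not. This is why one game handles all bounds in $O(n^d)$.

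*Proof of Theorem 2.* Let $g(n)=n^{d+1}$. Let $\mathcal C$ be the monotone game in which Eve first chooses between $\mathcal C_{\mathcal M}$ and $\mathcal C_g$. By Lemma 2, she $h$-wins $\mathcal C$ if and only if $\mathcal M\in\mathrm{Acc}$ or $h\ge g$. The priorities of $\mathcal C$ are in $\{1,2\}$, and its counters depend only on $d$.

Apply Lemma 1 to $\mathcal C^d$. Item 1 and the achievability of $g$ follow from Lemma 3(1). Item 2 follows from Lemma 3(2), since no bound in $O(n^d)$ is at least $g$. The remaining claims follow from Lemma 1, as $g(0)=0$. ∎

For Theorem 1 we also need an upper bound.

**Lemma 4.** *From an instance and a program for a family of bounds $(h_p)_{p\in\mathbb N}$, one can compute a parity machine that accepts $\{p:h_p\text{ is achievable}\}$.*

*Proof.* Take the automaton of (F1). Given $p$ and a history $s_0\cdots s_i$, consider the run prefixes $q_0\cdots q_i$ on it that have $n$ visits to $Q_\alpha$ and more than $h_p(n)$ visits to $Q_\gamma$, for some $n$. Let $Z_i\subseteq Q$ be the set of their last states. It is computable from $p$ and the history.

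We claim that a path breaks the requirement of gain $h_p$ if and only if it has an accepting run of one of the following kinds:

- the run visits $Q_\alpha$ finitely often and $Q_\gamma$ infinitely often;
- for some $i$, the run has $q_i\in Z_i$ and visits neither $Q_\alpha$ nor $Q_\gamma$ after position $i$.

For "only if", take any accepting run. If it is not of the first kind, choose $i$ beyond all violations. For "if", the first kind is immediate. For the second, replace $q_0\cdots q_i$ by a prefix that witnesses $q_i\in Z_i$. The new run is accepting, so its visits count the violations correctly, and the requirement is broken.

This condition is an $\omega$-regular property of the sequence $(s_i,Z_i)_{i\ge0}$, and the property does not depend on $p$. By (F2), a deterministic parity automaton recognizes its complement.

The machine stores $p$ and the history. In each round, it computes $Z_i$, advances this automaton, and executes an instruction with the automaton's current priority. Then Eve chooses the actions of $A$, and Adam chooses the remaining actions. All other instructions have priority $1$. Eve wins exactly when the coalition has a strategy with gain $h_p$. ∎

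*Proof of Theorem 1.* For the upper bound, apply Lemma 4 to $h_K(n)=Kn$ and quantify $K$ existentially. For the lower bound, let $\mathcal M$ be any parity machine, and apply Lemma 3 with $d=1$ and then Lemma 1 to $\mathcal C_{\mathcal M}$. If $\mathcal M\in\mathrm{Acc}$, the bound $n$ is achievable in the resulting instance. Otherwise, no linear bound is. ∎

### 3.2 Optimal Gains

We now determine which growth rates a finite structure can force.

**Theorem 3.** *Let $d\ge1$ be an integer, and let $g\in O(n^d)$ be a bound with $g(n)\ge n$ for all $n$. The following are equivalent.*

1. *There is an instance in which a bound $h\in O(n^d)$ is achievable if and only if $h\ge g$.*
2. *The function $g$ is definable.*

*Proof.* Assume (2), and apply Lemmas 3 and 1 to $\mathcal C_g$. Every bound $h\ge g$ is achievable by Lemma 3(1). Every achievable $h\in O(n^d)$ satisfies $h\ge g$ by Lemma 3(2).

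Assume (1). Let $h_{n,m,K}(j)$ be $m$ for $j\le n$, and $m+Kj^d$ for $j>n$. This is a computable family of bounds in $O(j^d)$. We have $g(n)\le m$ if and only if $h_{n,m,K}\ge g$ for some $K$. By (1), this holds if and only if $h_{n,m,K}$ is achievable for some $K$. Lemma 4 and the closure properties show that the relation $g(n)\le m$ is definable, and hence so is the graph of $g$. ∎

For example, some instances have optimal gain of order $n\log n$, others of order $n^{\sqrt2}$, and others of order $n$ times the inverse Ackermann function. For exponents, we can also cover sublinear growth.

**Theorem 4.** *A real number $\rho\ge0$ is the exponent of an instance if and only if it is definable.*

*Proof.* Suppose $\rho$ is the exponent of an instance. For rational $q$, we have $\rho<q$ if and only if $\lfloor K(n+1)^r\rfloor$ is achievable for some $K\in\mathbb N$ and some rational $r$ with $0\le r<q$. By Lemma 4 and the closure properties, $\rho$ is definable.

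Conversely, let $\rho$ be definable. For $\rho=0$, take $\gamma=\mathit{true}$.

*Case $\rho\ge1$.* For $n,m\in\mathbb N$, we have $n^\rho<m$ if and only if $n^q<m$ for some rational $q>\rho$. So $g(n)=\lfloor n^\rho\rfloor$ is definable. Theorem 3 with $d=\lceil\rho\rceil$ gives an instance with exponent $\rho$.

*Case $0<\rho<1$.* We exchange the roles of the players. The real $\lambda=1/\rho$ is definable by the closure properties. The construction in the previous case gives a loose game $\mathcal C$ that Eve $\lfloor n^\lambda\rfloor$-wins, but does not $h$-win for any $h\in O(n^{\lambda'})$ with $\lambda'<\lambda$.

Prepend a loop of priority $1$ in which Eve increments a fresh counter $o$ as often as she wishes, say $N$ times. Build the structure of Lemma 1, and add the labels $\mathit{right}_o$ and $\mathit{end}$ to every sink. Consider the instance with
$$A=\{\text{Adam}\},\qquad\alpha=\neg L,\qquad\gamma=\neg R\wedge(\Diamond\mathit{end}\vee\neg P),$$
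where $P$ is the general parity formula from that lemma.

A path that enters a sink from $\mathsf{check}\ x\lesssim y$ violates $\alpha$ exactly $x$ times and $\gamma$ exactly $y+N$ times. A path that avoids the sinks never violates $\alpha$. It violates $\gamma$ everywhere if it satisfies the parity condition, and nowhere otherwise. By (F3), a bound $h$ is therefore achievable if and only if Eve cannot enforce the following Borel condition.

> $W_h$: the path avoids the sinks and satisfies the parity condition, or it enters a sink from a check with $y+N>h(x)$.

Let $0\le r<\rho$ and $h\in O(n^r)$. Since $r\lambda<1$, there is an $N$ with $h(\lfloor y^\lambda\rfloor)<y+N$ for all $y$. Eve enforces $W_h$ by choosing this $N$ and then following her $\lfloor n^\lambda\rfloor$-winning strategy. So $h$ is not achievable.

Let $r>\rho$ and $h(n)=\lceil n^r\rceil$, and suppose that Eve enforces $W_h$. Her strategy leaves the new loop after a fixed number $N$ of increments. Since Adam can enter a sink at any check, every check satisfies $x^r<y+N$. So Eve $\lfloor(n+N)^{1/r}\rfloor$-wins $\mathcal C$, which contradicts $1/r<\lambda$. Hence $h$ is achievable, and the exponent is $\rho$. ∎

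In particular, every nonnegative computable real is an exponent, and so is Chaitin's halting probability.

### 3.3 Expressiveness

Theorem 2 shows that the gap between rATL\* and proportionality cannot be closed by choosing a better decidable logic.

**Corollary 1.** *There are flat formulas $\alpha,\gamma$ for which the existence of a proportional strategy cannot be expressed in any logic with a decidable model-checking problem over finite concurrent game structures.*

The strategies themselves may also be beyond computation.

**Corollary 2.** *For every integer $d\ge1$, there is an instance in which the bound $n$ is achievable, but no computable strategy has a gain in $O(n^d)$.*

*Proof.* Take Kleene's decidable infinite binary tree without a computable infinite branch. Let $\mathcal M$ ask Eve for bits forever, and let it enter a loop of priority $1$ if their sequence leaves the tree. After each bit that stays in the tree, it visits priority $2$. Then $\mathcal M\in\mathrm{Acc}$, but Eve has no computable winning strategy. Apply Lemmas 2, 3, and 1. The translation of a strategy back to $\mathcal M$ preserves computability, since Step 4 of Lemma 3 needs only the fixed integer $u$. ∎

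## 4 Two Decidable Cases

The lower bounds use both unbounded memory and an assumption whose violations depend on the future. Removing either restores the complexity of rATL\* model-checking.

**Theorem 5.** *For an instance, consider the following statements.*

1. *Some finite-state strategy is proportional.*
2. *Some finite-state strategy has a gain $h$ with $h(0)=0$.*
3. *Some strategy has a gain $h$ with $h(0)=0$.*

*Statements 1 and 2 are equivalent. If $\alpha$ is propositional, all three are equivalent. Deciding Statement 1 is 2ExpTime-complete, with hardness already for $\alpha=\mathit{true}$.*

The proof is in the appendix. It lets the coalition announce which states of the automaton of (F1) may still describe the future, and imposes a qualitative condition on all runs through the announced states.

## 5 A Small Example

Irrational exponents do not need the full construction of Lemma 3. Consider an operator who runs a sequence of maintenance windows and chooses their lengths. The counter $j$ holds the number of windows so far, $b$ the length of the current window, and $t$ the total length:
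$$\mathsf{forever}\ \{\ \mathsf{inc}\ j;\ \ \mathsf{reset}\ b;\ \ \mathsf{while}\text{ Eve wishes }\{\mathsf{inc}\ b;\ \mathsf{inc}\ t\};\ \ \mathsf{check}\ j\lesssim b;\ \ \mathsf{check}\ t\lesssim j\ \}.$$
The vertex $\mathsf{inc}\ j$ has priority $2$, and all others have priority $1$. Lemma 1 turns this game into an instance with flat formulas. Its exponent is the golden ratio $\varphi=(1+\sqrt5)/2$.

To see this, let $b_j$ be the length of window $j$. Suppose a strategy has gain at most $K(n+1)^r$, with $K,r>0$. The first check gives $b_j\ge(j/K)^{1/r}-1$, so $b_1+\dots+b_j=\Omega(j^{1+1/r})$. The second check then forces $r\ge1+1/r$, that is, $r\ge\varphi$. Conversely, $b_j=\lceil j^{1/\varphi}\rceil$ gives $j\le b_j^\varphi$ and $b_1+\dots+b_j\le2j^\varphi$. So $\lfloor2n^\varphi\rfloor$ is achievable.

The rATL\* specification thus has value $1111$, although no strategy is proportional.

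The example also shows why it matters that one strategy serves all $n$. If Eve is told $n$ in advance, she can choose $b_j=0$ for $j\le n$ and $b_j=n+1$ afterwards. Every outcome with at most $n$ violations of the assumption then has at most $n$ violations of the guarantee.

## 6 Discussion and Future Work

Five-valued robustness adds nothing to the complexity of ATL\* [17]. The proportionality that motivates it behaves very differently when it is measured by counting violations. For perfect-recall strategies and temporal assumptions, it is highly undecidable, and every definable exponent occurs. Theorem 5 identifies two restrictions under which it can be verified.

Several questions are not settled here. Our reductions use temporal operators in both formulas, which leaves the case of a temporal assumption with a propositional guarantee. The formulas in Theorem 2 grow with $d$, and we do not know whether one pair can serve all $d$. Finally, Theorems 3 and 4 concern polynomially bounded gains. They do not say whether an instance can have an achievable bound without having a polynomial one.

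## References

1. R. Alur, T. A. Henzinger. A really temporal logic. *J. ACM* 41(1), 1994.
2. R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49(5), 2002.
3. R. Bloem, R. Ehlers, S. Jacobs, R. Könighofer. How to handle assumptions in synthesis. SYNT 2014. arXiv:1407.5395.
4. R. Bloem, K. Greimel, T. A. Henzinger, B. Jobstmann. Synthesizing robust systems. FMCAD 2009.
5. M. Bojańczyk. Star height via games. LICS 2015. arXiv:1708.03603.
6. J. C. Bradfield. Fixpoints, games and the difference hierarchy. *RAIRO Theor. Inform. Appl.* 37(1), 2003.
7. D. Chistikov, S. Kiefer, A. S. Murawski, D. Purser. The big-O problem. arXiv:2007.07694.
8. T. Colcombet, L. Daviaud. Approximate comparison of distance automata. STACS 2013.
9. T. Colcombet, L. Daviaud, F. Zuleger. Size-change abstraction and max-plus automata. MFCS 2014.
10. T. Colcombet, S. Göller. Games with bound guess actions. LICS 2016.
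11. T. Colcombet, C. Löding. The nesting-depth of disjunctive μ-calculus for tree languages and the limitedness problem. CSL 2008.
12. L. Daviaud, D. Purser, M. Tcheng. The big-O problem for max-plus automata is decidable (PSPACE-complete). arXiv:2304.05229.
13. E. Filiot, R. Gentilini, J.-F. Raskin. Quantitative languages defined by functional automata. arXiv:1111.0862.
14. E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games.* LNCS 2500, 2002.
15. R. S. Lubarsky. μ-definable sets of integers. *J. Symb. Log.* 58(1), 1993.
16. D. A. Martin. Borel determinacy. *Ann. Math.* 102(2), 1975.
17. A. Murano, D. Neider, M. Zimmermann. Robust alternating-time temporal logic. JELIA 2023.
18. S. P. Nayak, D. Neider, M. Zimmermann. Robustness-by-construction synthesis: adapting to the environment at runtime. arXiv:2204.10912.
19. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3(3), 2007.
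20. P. Tabuada, D. Neider. Robust linear temporal logic. CSL 2016. arXiv:1510.08970.
21. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.* 115(1), 1994.

## Appendix: Proof of Theorem 5

Take the automaton of (F1), and consider the following game starting at $s_0=s$. In round $i$, Player 1 announces a set $U_i\subseteq Q$ and chooses the actions of $A$. Player 2 then chooses the remaining actions, which determines $s_{i+1}$. Call a run $q_0q_1\cdots$ on $s_0s_1\cdots$ *announced* if $q_i\in U_i$ for all $i$. Player 1 wins if all of the following hold.

- **(W1)** Every accepting run with finitely many visits to $Q_\alpha$ is announced.
- **(W2)** Every announced run with finitely many visits to $Q_\alpha$, accepting or not, has finitely many visits to $Q_\gamma$.
- **(W3)** Every accepting run that avoids $Q_\alpha$ also avoids $Q_\gamma$.

A Büchi automaton with $O(|Q|)$ states recognizes the losing plays by guessing an offending run. By (F2), the game can be solved in doubly exponential time, and its winner has a finite-state winning strategy. Statement 1 clearly implies Statement 2, which implies Statement 3.

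For a finite-state strategy, let $H$ be the product of the structure, the strategy, and the automaton. Its vertices are triples consisting of a state, a memory state, and an automaton state. Its infinite paths from initial vertices correspond to outcomes together with runs on them.

**If Player 1 wins, Statement 1 holds.** Fix a finite-state winning strategy. It yields a finite-state strategy for $A$: for each observed transition, the coalition passes to it a fixed choice of opposing actions that produces this transition. The announcement is then determined by the current state and memory.

Restrict $H$ to the vertices whose automaton state is announced, and then to the part reachable from its initial vertices. Call the result $H'$. By (W2), every cycle of $H'$ that visits $Q_\gamma$ also visits $Q_\alpha$.

Consider an outcome $\pi$ with $n<\infty$ violations of $\alpha$. By (W1), an accepting run on it gives a path in $H'$. Deleting the $n$ visits to $Q_\alpha$ leaves at most $n+1$ segments. No segment repeats a vertex whose automaton state is in $Q_\gamma$. For $n\ge1$, this gives
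$$\#(\pi,\gamma)\le n+(n+1)|H|\le(2|H|+1)\,n.$$
For $n=0$, condition (W3) gives $\#(\pi,\gamma)=0$.

**If Statement 2 holds, Player 1 wins.** Form $H$ for the given strategy. Call a vertex *live* if it starts an infinite path that satisfies the Büchi condition and visits $Q_\alpha$ finitely often. Player 1 follows the strategy and announces those automaton states that form a live vertex with the current state and memory. Then (W1) holds by construction, and (W3) holds because $h(0)=0$.

If (W2) failed, $H$ would have a reachable cycle through a live vertex that visits $Q_\gamma$ and avoids $Q_\alpha$. Go to that vertex, traverse the cycle $j$ times, and continue along a path that witnesses liveness. This gives an outcome with at least $j$ violations of $\gamma$. Its number of violations of $\alpha$ is finite and independent of $j$. For large $j$, this contradicts gain $h$.

**If $\alpha$ is propositional and Statement 3 holds, Player 1 wins.** Let $F$ have gain $h$ with $h(0)=0$. Suppose that Player 2 has a finite-state winning strategy $\tau$.

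If a play violates $\alpha$ infinitely often, every run on it visits $Q_\alpha$ infinitely often, so Player 1 wins it. Hence, in the finite graph of plays consistent with $\tau$, no reachable cycle contains a state that violates $\alpha$. So there is an $N$ such that all these plays have at most $N$ violations of $\alpha$.

Let Player 1 follow $F$. After the history $s_0\cdots s_i$, she considers the outcomes of $F$ that extend this history and violate $\alpha$ at most $N$ times. She announces all states that occur at position $i$ of accepting runs on these outcomes.

The resulting play against $\tau$ is itself such an outcome, so (W1) and (W3) hold. Let $q_0q_1\cdots$ be an announced run, and fix $i$. Since $q_i\in U_i$, the prefix $q_0\cdots q_i$ can be continued by the suffix of a witnessing run. This gives an accepting run on an outcome of $F$ with at most $N$ violations of $\alpha$. The prefix therefore visits $Q_\gamma$ at most $h(N)$ times. As $i$ was arbitrary, (W2) holds, which contradicts the choice of $\tau$.

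**Hardness.** Deciding whether a coalition can enforce an LTL formula $\Phi$ is 2ExpTime-hard [2]. If it can, it has a finite-state strategy for doing so, by (F1) and (F2). Add a fresh initial state that leads to the original one and is the only state labeled $\mathit{init}$. Put $\alpha=\mathit{true}$ and $\gamma=\neg\mathit{init}\vee\bigcirc\Phi$. A strategy is then proportional exactly when it enforces $\Phi$ from the original initial state. ∎
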